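# Ranks of models and degrees of undecidability in some extensions of a quantified fragment of set theory with ordered pairs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cantone and Longo proved that the fragment $\forall^\pi_{0,2}$ of set theory is decidable, and that two literals of the form $x\subseteq\mathrm{dom}(f)$ make it undecidable. We ask how high in the von Neumann hierarchy the models of such an extension must lie, and how undecidable it is. We answer both questions for every combination of nested quantifiers, domain literals and powerset literals, where the literals occur outside the scope of quantifiers. With nesting alone, ranks below $\omega^2$ suffice and satisfiability is $\Sigma^1_1$-complete. With exactly one of the two operators, with or without nesting, the bound is $\delta^1_2$ and satisfiability is $\Sigma^1_2$-complete. Here hardness needs only one domain literal, or three powerset literals. With both operators, one obtains the Löwenheim number and the satisfiability problem of full second-order logic. All three rank bounds are optimal.

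## 1 Introduction

Many decision procedures of *Computable Set Theory* rest on a small model property: a satisfiable formula has a model in a finite level of the von Neumann hierarchy. For an undecidable fragment one can still ask which level is needed. Since set-theoretic satisfiability is not first-order satisfiability, neither this level nor the degree of undecidability is settled by general principles.

Cantone and Longo [3] (journal version [4]) introduced the language $\forall^\pi_{0,2}$, which has set variables, map variables and restricted quantifiers that cannot be nested. They proved it decidable, and reduced the domino problem to its extension by two literals $x\subseteq\mathrm{dom}(f)$. Nesting of quantifiers and transitive closure of maps were left for future study. Their reduction contains the conjunct $(\forall[x,y]\in S)(x\in y)$, which uses the regularity axiom to characterize the natural numbers up to isomorphism. This is more than the domino problem requires, and it suggests measuring the true strength of such extensions.

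Write $\mathcal L$ for $\forall^\pi_{0,2}$. For an extension $\mathcal F$ of $\mathcal L$, let $\varrho(\mathcal F)$ be the least ordinal $\alpha$ such that every satisfiable $\mathcal F$-formula has a model of rank below $\alpha$. In this paper we establish the last three rows of Table 1.

| Features added to $\mathcal L$ | $\varrho$ | Satisfiability |
|---|---|---|
| none | $\omega$ | decidable [3] |
| nesting | $\omega^2$ | $\Sigma^1_1$-complete |
| either dom or Pow, with or without nesting | $\delta^1_2$ | $\Sigma^1_2$-complete |
| both dom and Pow, with or without nesting | Löwenheim number of second-order logic | equivalent to second-order satisfiability |

*Table 1: Ranks and degrees.*

Two upper bounds are the core of the paper. The first states that any $n$ sets lie in an extensional family whose ranks have order type below $\omega\cdot n$. The second states that powerset literals, although they can force uncountable models, admit countable certificates of satisfiability.

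The closest work on nesting is the decision procedure published by Omodeo and Policriti [10, 11] for $\exists^*\forall^*$-sentences in $\in$ and $=$, without maps. We use none of their results, but we owe to them the idea of thinning a model to a possibly infinite family of witnesses. The count which starts Lemma 2 is that of Bondy [1] and of Parlamento, Policriti and Rao [13]. Our way of forcing infinite sets adapts the formula of Parlamento and Policriti [12]. Unquantified formulae with powerset, singleton and finiteness were proved decidable by Cantone and Ursino [5], whose formative processes also store surplus subsets where they do no harm. Undecidability of other restricted fragments is treated in [6], and the use of recurrence to obtain $\Sigma^1_1$-hardness goes back to Harel [8]. For *arbitrary* restricted formulae, the level $\Sigma^1_2$ is classical, and so is the link between powerset and second-order logic [14].

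Sections 2 and 3 fix notation and languages. Upper bounds are proved in Sections 4 and 5, and lower bounds in Section 6. Section 7 lists what remains open.

## 2 Preliminaries

We work in ZFC and put $\mathrm{rk}(u)=\sup\{\mathrm{rk}(v)+1:v\in u\}$. Let $\varepsilon$ be a binary relation on a set $M$, and let $K\subseteq M$. The *trace* of $u\in M$ on $K$ is $u_K=\{v\in K:v\mathrel\varepsilon u\}$. We call $K$ *extensional* if its elements have pairwise distinct traces on $K$. A *height function* is an ordinal-valued map $h$ such that $v\mathrel\varepsilon u$ implies $h(v)<h(u)$. A *chain* is a finite sequence, possibly with repetitions, in which each term after the first is an $\varepsilon$-member of its predecessor.

Analytical classes are lightface, and reductions are many-one. We use the following facts (see [9]).

* **(F1)** The problem whether a computable tree $T\subseteq\omega^{<\omega}$ has an infinite branch is $\Sigma^1_1$-hard.
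* **(F2)** From a $\Sigma^1_2$ definition of a class $\mathcal A$ of binary relations on $\omega$, one effectively obtains trees $T(R,Y)$, uniformly computable in $R$ and $Y\subseteq\omega$, such that $R\in\mathcal A$ if and only if some $T(R,Y)$ has no infinite branch.
* **(F3)** Every nonempty $\Sigma^1_2$ class of subsets of $\omega$ has a $\Delta^1_2$ member.

The limit ordinal $\delta^1_2$ is the supremum of the order types of the $\Delta^1_2$ well-orderings of $\omega$. The *Löwenheim number* $\Lambda$ is the supremum, over all satisfiable second-order sentences $\sigma$ with full semantics, of the least cardinality of a model of $\sigma$. Neither supremum is attained. For $\Lambda$, this is because a second-order sentence can say that the universe is larger than a subset carrying a model of $\sigma$.

## 3 The extensions of $\forall^\pi_{0,2}$

The atoms of $\mathcal L$ are $x\in y$, $x=y$, $[x,y]\in f$ and $f=g$, with $x,y$ set variables and $f,g$ map variables. A *prenex formula* is a Boolean combination of atoms preceded by quantifiers $(\forall x\in z)$ and $(\forall[x,y]\in f)$, or else by their existential counterparts only. It is *simple* if no such $z$ is a quantified variable. The $\mathcal L$-formulae are the Boolean combinations of simple prenex formulae.

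An interpretation chooses a pairing function, and assigns sets to the set variables and sets of pairs to the map variables. The *rank* of a model is the largest rank of the value of a free variable. We freely use Boolean operations, Cartesian products and the other constructs expressible by [3, Table 1].

We consider three features.

* **nest:** prenex formulae need not be simple, and their quantifiers may come in any order. Each prefix is still purely universal or purely existential.
* **dom:** formulae $x\subseteq\mathrm{dom}(f)$ may occur in the outer Boolean combination.
* **Pow:** formulae $y=\mathrm{Pow}(x)$ may occur in the outer Boolean combination.

The resulting languages are written $\mathcal L[\mathrm{nest}]$, $\mathcal L[\mathrm{nest},\mathrm{Pow}]$, and so on. We abbreviate "satisfiability problem" to s.p.

A formula $\varphi$ can also be evaluated in an abstract structure having a relation $\varepsilon$ for membership, a constant for each free set variable, and a binary relation for each map variable. There $y=\mathrm{Pow}(x)$ means that the traces of the $\varepsilon$-members of $y$ are exactly the subsets of the trace of $x$. Every other construct has an evident first-order reading. A structure satisfying $\varphi$ is a *frame* for $\varphi$.

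**Lemma 1.** *Every model of $\varphi$ induces a frame whose universe is a transitive set and in which $\varepsilon$ is $\in$. Conversely, an extensional frame with a height function into $\alpha$ yields a model of rank below $\alpha+\omega$.*

*Proof.* For the first claim, take a transitive set containing the values of the free set variables and the components of all pairs in the maps of $\varphi$. For the second, take the Mostowski collapse and code the relations by Kuratowski pairs. ∎

In $\mathcal L[\mathrm{nest},\mathrm{Pow}]$, a *normalized conjunction* is a conjunction of positive powerset literals and of universal prenex formulae without atoms $f=g$. From any formula $\varphi$ of this language we compute finitely many normalized conjunctions as follows.

1. Split into cases on the truth values of the atoms $f=g$, expressing each by two inclusions.
2. Pass to disjunctive normal form.
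3. Replace $y\neq\mathrm{Pow}(x)$ by $(u\subseteq x\wedge u\notin y)\vee(u\in y\wedge v\in u\wedge v\notin x)$, with $u,v$ fresh, and split into cases again.
4. Replace existentially quantified variables by fresh free ones.

Each conjunction obtained implies $\varphi$, and one of them is satisfiable if $\varphi$ is. Thus upper bounds need only be proved for normalized conjunctions. Their prenex conjuncts are universal first-order sentences, and so pass to substructures.

For instance, take a model of a normalized $\mathcal L$-conjunction. Keep only the constants and one member of the symmetric difference of any two distinct constants. Give each kept nonconstant a private new member, hereditarily finite and of large cardinality, which no simple formula can reach. Collapsing gives a hereditarily finite model. The formulae $x_1\in x_2\wedge\dots\wedge x_{k-1}\in x_k$ then show that $\varrho(\mathcal L)=\omega$.

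## 4 Models of small rank for nested quantifiers

Nested quantifiers can reach private members. Witnesses must therefore be told apart by further witnesses from the given model, and this process may never stop. The next lemma controls the ranks that it visits.

**Lemma 2.** *Let $T$ be transitive and let $C\subseteq T$ have $n\geq1$ elements. There is a countable extensional $K$ with $C\subseteq K\subseteq T$ such that $\{\mathrm{rk}(u):u\in K\}$ has order type below $\omega\cdot n$.*

*Proof.* For finite $F$, let $\tau(F,W)=|\{u\cap W:u\in F\}|$. This number is monotone in both arguments. It increases when we add to $W$ a member of $u\mathbin\triangle v$, for some $u,v\in F$ with $u\cap W=v\cap W$.

Put $K_0=C$. If $K_t$ is extensional, we are done. Otherwise choose distinct $u_t,v_t\in K_t$ with the same trace on $K_t$, lying in $K_s$ for $s$ as small as possible. Choose $w_t\in u_t\mathbin\triangle v_t$ so that, for each of the finitely many ranks $\mu$ of elements of $K_t$,

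$$\text{if } u_t\mathbin\triangle v_t \text{ has a member of rank}\geq\mu,\text{ then }\mathrm{rk}(w_t)\geq\mu. \tag{1}$$

Then $w_t\notin K_t$, and we put $K_{t+1}=K_t\cup\{w_t\}$. Each step increases $\tau(K_t,K_t)$, so

$$|K_t|-\tau(K_t,K_t)\leq n-1. \tag{2}$$

Suppose that the process never stops. Every pair is eventually separated, so $K=\bigcup_tK_t$ is extensional. Its set of ranks $R$ has a maximum, attained in $C$. For $\mu\in R$ put

$$H_\mu=\{w\in T:\mathrm{rk}(w)\geq\mu\},\qquad d_t(\mu)=|K_t|-\tau(K_t,K_t\cup H_\mu).$$

By (2), $0\leq d_t(\mu)\leq n-1$. Moreover, $d_t(\mu)$ is nondecreasing in $\mu$.

We claim that, for fixed $\mu$, the sequence $d_t(\mu)$ is eventually constant. Consider only $t$ so large that $K_t$ has an element of rank $\mu$. Call step $t$ *high* if $w_t\in H_\mu$, and *low* otherwise. At a low step, (1) shows that $u_t$ and $v_t$ agree on $K_t\cup H_\mu$. Since $w_t$ separates them, $d_{t+1}(\mu)\leq d_t(\mu)$.

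To handle high steps, consider the nonnegative integer

$$e_t=\tau(K_t,H_\mu)-\tau(K_t,K_t\cap H_\mu).$$

A low step changes neither term, since $w_t$ has empty trace on $H_\mu$, like the element of rank $\mu$ already present. A high step increases the second term by at least one and the first by at most one. So $e_t$ is nonincreasing, hence eventually constant. From then on, every high step increases the first term. This means that $w_t$ differs on $H_\mu$ from all elements of $K_t$, so again $d_{t+1}(\mu)\leq d_t(\mu)$. The claim follows. Call the eventual value $d(\mu)$.

Now let $\mu<\nu$ be in $R$, and suppose that $\mu\leq\mathrm{rk}(w_t)<\nu$ with $t$ large. By (1), $u_t$ and $v_t$ agree on $K_t\cup H_\nu$. They do not agree on $K_t\cup H_\mu$, so $d_t(\mu)<d_t(\nu)$. Consequently, if $d(\mu)=d(\nu)$, then $R\cap[\mu,\nu)$ is finite.

The monotone function $d$ thus divides $R$ into at most $n$ intervals, each of order type at most $\omega$. The last interval has a maximum and is therefore finite. ∎

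**Theorem 1.** *A satisfiable normalized $\mathcal L[\mathrm{nest}]$-conjunction with at most $n\geq1$ free set variables has a model of rank below $\omega\cdot n$. Hence $\varrho(\mathcal L[\mathrm{nest}])\leq\omega^2$. Moreover, the s.p. for $\mathcal L[\mathrm{nest}]$ is in $\Sigma^1_1$.*

*Proof.* Apply Lemma 2 to the constants of a transitive frame, adding a constant if there is none. The substructure on $K$ is an extensional frame with a height function into an ordinal below $\omega\cdot n$. Lemma 1 gives the required model.

It follows that the conjunction is satisfiable if and only if it has a countable extensional frame with a height function into $\omega^2$. As $\omega^2$ has a computable presentation, this is a $\Sigma^1_1$ condition. ∎

## 5 Countable certificates for the powerset operator

Fix a normalized conjunction

$$\varphi=\psi\wedge\bigwedge_{i=1}^k y_i=\mathrm{Pow}(x_i),$$

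where $\psi$ is the universal part. We may assume that $\psi$ contains the conjuncts $(\forall u\in y_i)(\forall v\in u)(v\in x_i)$. Throughout this section, $I$ and $J$ range over nonempty subsets of $\{1,\dots,k\}$.

A subset $K$ of a frame for $\psi$ is *faithful* if it contains the constants, is extensional, and satisfies

$$u_K\subseteq(x_i)_K\ \Longrightarrow\ u\mathrel\varepsilon y_i\qquad(u\in K,\ 1\leq i\leq k).$$

It is *full* if, in addition, every subset of every $(x_i)_K$ is $u_K$ for some $u\in K$. The substructure on a full set is a frame for $\varphi$.

Supplying a missing subset of one $x_i$ may enlarge the trace of another. We first show that this feedback can be stopped after finitely many rounds.

**Lemma 3.** *Let $K$ be a faithful subset of a transitive frame $T$ for $\varphi$. There is $P\subseteq T\setminus K$ such that $K\cup P$ is full and the chains within $P$ have bounded length.*

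*Proof.* Put $x_I=\bigcap_{i\in I}x_i$ and $I(s)=\{i:s\subseteq x_i\}$. Call a faithful set $L$ *$I$-full* if every $s\subseteq L$ with $I(s)=I$ equals $u\cap L$ for some $u\in L$. By faithfulness, such a $u$ is a subset of $x_I$. Hence $I$-fullness persists in faithful extensions that add no member of $x_I$.

An *$I$-step* adds to a faithful $L$ the set

$$r_s=s\cup(x_I\setminus L)$$

for each $s\subseteq L$ with $I(s)=I$ which is not yet the trace of an element of $L$. We have $r_s\in y_i\subseteq T$ for $i\in I$. Also $r_s\cap L=s$, so $r_s$ is new and extensionality is preserved. For $j\notin I$, the set $s$ already has a member outside $x_j$, so faithfulness is preserved too.

Furthermore $r_s\notin x_I$, for otherwise $r_s\in x_I\setminus L\subseteq r_s$. The step therefore adds no member of $x_I$, and its result is $I$-full.

Starting from $L_0=K$, perform steps cyclically through all $I$, obtaining $L_0\subseteq L_1\subseteq\cdots$. The ordinals $\mathrm{rk}(x_I\setminus L_t)$ are nonincreasing in $t$, so from some time on they have constant values $\sigma_I$. After that time, a set added by a $J$-step has rank at least $\sigma_J$. If it belongs to $x_I$, its rank is below $\sigma_I$. Thus $J$-steps add members of $x_I$ only when $\sigma_J<\sigma_I$.

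By induction on $\sigma_I$, only finitely many $I$-steps add anything. The sequence therefore stabilizes after some number $p$ of steps, at a full set $K\cup P$.

Label each element of $P$ by the step that added it. We claim that the least label in a chain within $P$ occurs only once. Otherwise there is a chain $r\ni r'\ni\dots\ni r''$, possibly with $r'=r''$, in which $r$ and $r''$ come from the same $I$-step applied to $L_t$, and $r'\notin L_t$. Then $r'\in x_I\setminus L_t\subseteq r''$, which gives a membership cycle.

Splitting a chain at its least label, we conclude by induction on the number of labels that chains within $P$ have fewer than $2^p$ terms. ∎

In a frame for $\psi$, let $\bar x_I$ be the set of common $\varepsilon$-members of the $x_i$ with $i\in I$. Define $\bar y_I$ likewise.

**Definition 1.** An *$\alpha$-certificate* for $\varphi$ consists of a countable frame $M$ for $\psi$, a faithful $K\subseteq M$, a number $m$, and a map $\rho:K\to\alpha$, subject to the following conditions, where $P=M\setminus K$.

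* **(C1)** Chains within $P$ have at most $m$ terms.
* **(C2)** If $u,v\in K$ and a chain in $M$ with at least two terms leads from $u$ down to $v$, then $\rho(v)<\rho(u)$.
* **(C3)** For every $I$, every finite $F\subseteq\bar x_I$ and every $s\subseteq F$, some $r\in\bar y_I$ has $r_F=s$. If $\bar x_I$ is infinite, such an $r$ exists in $P$.

**Lemma 4.** *If $\varphi$ is satisfiable, it has an $\alpha$-certificate with $\alpha$ countable. If it has an $\alpha$-certificate, it has a model of rank below $\alpha+\omega$.*

*Proof.* Let $T$ be a transitive frame for $\varphi$. A countable elementary substructure $K$ of $T$ is faithful. Extend it to a full set $L$ by Lemma 3. Then $L$ satisfies (C1) for some $m$. It satisfies (C2) if $\rho(u)$ is the position of $\mathrm{rk}(u)$ among the countably many ranks of elements of $K$.

Fullness gives the first part of (C3). If $\bar x_I$ is infinite in $L$, then uncountably many of its subsets meet $F$ in $s$, so one of them is the trace of an element outside $K$. This gives the second part. A countable elementary substructure of $(L,K)$ that includes $K$ is now a certificate.

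Conversely, take a certificate. Let $M^*$ be a $\beth_m^+$-saturated elementary extension of $(M,P)$ (see [7]), and let $P^*$ be the interpretation of $P$ in it. We keep writing $K$ for the original countable set. Faithfulness is preserved by increasing unions, so by Zorn's lemma there is a maximal faithful $L$ with

$$K\subseteq L\subseteq K\cup P^*.$$

For $u\in L\setminus K$, let $c(u)$ be the largest number of terms of a chain within $L\setminus K$ starting at $u$. By (C1) and elementarity, $c(u)\leq m$. Such a $u$ is determined by its trace on $L$, which consists of elements of $K$ and elements with smaller $c$. Hence $|L|\leq\beth_m$.

We show that $L$ is full. Suppose that $s\subseteq(x_i)_L$ is not the trace of an element of $L$, and put $I=\{j:s\subseteq(x_j)_L\}$. By $\psi$, all $\varepsilon$-members of an element of $\bar y_I$ lie in $\bar x_I$. There are two cases.

* If $\bar x_I$ is finite, it is the same in $M$ and $M^*$. Then (C3), with $F=\bar x_I$, gives $r\in\bar y_I\cap M$ with $r_L=s$.
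* If $\bar x_I$ is infinite, consider the conditions $r\in P^*$, $r\in\bar y_I$ and $r_L=s$. They are finitely satisfiable in $M^*$ by (C3) and elementarity. By saturation, some $r$ satisfies them all.

In both cases $r\in(K\cup P^*)\setminus L$ and $L\cup\{r\}$ is faithful. This contradicts maximality, so $L$ is an extensional frame for $\varphi$.

It remains to find a height function on $L$. Put $c(u)=m+1$ for $u\in K$. For $u\in L$, let $o(u)\leq\alpha$ be the supremum of $\rho(v)+1$ over all $v\in K$ reached from $u$ by a chain in $L$ with at least two terms.

Let $v\mathrel\varepsilon u$ in $L$. If $v\notin K$, then $o(v)\leq o(u)$ and $c(v)<c(u)$. If $v\in K$, then $o(v)\leq\rho(v)<o(u)$. Here we use (C2), since elements of $K$ joined by a chain in $M^*$ are joined by one in $M$. Therefore

$$h(u)=(m+2)\cdot o(u)+c(u)$$

is a height function. Its values are at most $(m+2)\cdot\alpha+m+1$, which is below $\alpha+\omega$. Apply Lemma 1. ∎

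**Theorem 2.** *For each of $\mathcal L[\mathrm{nest},\mathrm{Pow}]$ and $\mathcal L[\mathrm{nest},\mathrm{dom}]$, the s.p. is in $\Sigma^1_2$ and $\varrho\leq\delta^1_2$.*

*Proof.* Code a certificate by a subset of $\omega$, letting $\rho$ take values in a linear ordering $W$ of $\omega$ that is part of the code. All requirements are arithmetical, except that $W$ be a well-ordering. The codes thus form a $\Pi^1_1$ class, uniformly in $\varphi$. By Lemma 4, satisfiability in $\mathcal L[\mathrm{nest},\mathrm{Pow}]$ is $\Sigma^1_2$. If a code exists, (F3) gives one in which $W$ has order type below $\delta^1_2$, and Lemma 4 gives the rank bound.

Formulae of $\mathcal L[\mathrm{nest},\mathrm{dom}]$ are first-order conditions on frames. By the Löwenheim–Skolem theorem and Lemma 1, the same argument applies with countable extensional frames and height functions in place of certificates. ∎

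## 6 Some matching lower bounds

A *successor sentence* has the form $\forall i_1\dots\forall i_k\,\delta$ and is interpreted over $\omega$. Here $\delta$ is quantifier-free, has no equality, and applies unary and binary predicates to the terms $0$, $i_j$ and $i_j+1$.

A class of pairs $(X,E)$, with $X\subseteq\omega$ and $E\subseteq\omega\times\omega$, is *effectively closed* if it consists of the oracles on which some Turing machine never halts. The following coding is of a standard kind (cf. [2]).

**Lemma 5.** *From a machine defining an effectively closed class $\mathcal C$, one can compute a successor sentence $\theta$ such that $(X,E)\in\mathcal C$ if and only if $(X,E)$ expands to a model of $\theta$.*

*Proof.* Take $F(0,0)\wedge F'(0,0)$ and the clauses

$$\begin{aligned}
F(n,i)\wedge F'(n,j+1)&\to F(n+1,i+1)\wedge F'(n+1,j),\\
F(n,i)\wedge F'(n,0)&\to F(n+1,0)\wedge F'(n+1,i+1),\\
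F(n,i)\wedge F'(n,j)&\to (Y(n)\leftrightarrow E(i,j)).
\end{aligned}$$

They can be satisfied exactly when $Y$ codes $E$ by Cantor's enumeration of pairs. We may assume that the machine has one tape, infinite to the right, with $X$ and $Y$ on read-only tracks.

For each work symbol and each state, use a binary predicate saying that at time $t$ cell $p$ holds that symbol, or is scanned in that state. Two more binary predicates mark the cells to the left and to the right of the head. They are propagated between $p$ and $p+1$ by implications. Add clauses for the initial configuration, for the transitions, and for the persistence of symbols in marked cells. Finally, forbid the halting state.

By induction on time, every model contains all the facts about the actual run, so that run does not halt. Conversely, a nonhalting run satisfies all the clauses. ∎

Regard the predicates of $\theta$ as set and map variables. With new variables $A$ and $S$, put

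$$\theta^*=(\forall z\in A)(\forall[u_1,v_1]\in S)\cdots(\forall[u_k,v_k]\in S)\,\delta^*,$$

where $\delta^*$ has $z,u_j,v_j$ in place of $0,i_j,i_j+1$. This is an $\mathcal L$-formula. Two observations are immediate.

* **(T1)** Let $\theta$ hold over $\omega$, and let $A\subseteq N$ and $S\subseteq N\times N$. Suppose that $d:N\to\omega$ vanishes on $A$ and increases by one along $S$. Then the preimages of the predicates under $d$ satisfy $\theta^*$.
* **(T2)** Let $\theta^*$ hold, and let $p(0),p(1),\dots$ be a finite or infinite $S$-path starting in $A$. Then the preimages of the predicates under $p$ satisfy $\delta(i_1,\dots,i_k)$ whenever all $p(i_j+1)$ are defined.

Without the domain operator we shall force arbitrarily long finite paths, and identify their points of equal depth. The paths start in $A$ and end in $B$. A map $G$ links the start of a path to its points, and a map $D$ links points of equal depth.

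Let $\chi_\theta$ be the conjunction of $\theta^*$ with the conditions below. They are universally quantified over $a,a'\in A$, over $b,b'\in B$, and over $u,u',v,v'\in N$, so that $\chi_\theta$ is an $\mathcal L$-formula.

* **(L1)** $A=A_0\cup A_1$, $\ A\cup B\subseteq N$, $\ \emptyset\in B$, $\ A_0\notin N$ and $A_1\notin N$.
* **(L2)** If $u\notin B$ and $v\in u$, then $[u,v]\in S$.
* **(L3)** $[a,a]\in G$. If $[a,u]\in G$ and $[u,v]\in S$, then $[a,v]\in G$.
* **(L4)** $[a,a']\in D$. If $[u,u']\in D$ and $[u,v],[u',v']\in S$, then $[v,v']\in D$.
* **(L5)** For $i=0,1$: if $a\in A_i$, $[a,b]\in G$ and $v\in b$, then $v\in A_{1-i}$.
* **(L6)** If $a\in A_0$, $a'\in A_1$ and $[a,b],[a',b']\in G$, then $a\in b'$ or $a'\in b$.
* **(L7)** If $[a,b],[a',b']\in G$ and $[b,b']\in D$, then $a=a'$.
* **(L8)** If $[u,u'],[v,v']\in D$, then $u\in R\leftrightarrow u'\in R$ for each unary predicate $R$ of $\theta$, and $[u,v]\in R\leftrightarrow[u',v']\in R$ for each binary one.

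**Lemma 6.** *Consider a model of $\chi_\theta$ in which*

$$\text{every member of }N\setminus B\text{ meets }N,\quad\text{and every member of }B\text{ is a subset of }N. \tag{3}$$

*For each $a\in A$ there is a chain $a=p_a(0)\ni\dots\ni p_a(n_a)$ within $N$ whose only term in $B$ is the last. The numbers $n_a$ are unbounded. Evaluating the predicates at $p_a(i)$ and $[p_a(i),p_{a'}(j)]$ defines, independently of $a$ and $a'$, a model of $\theta$ over $\omega$.*

*Proof.* The chains exist by (3) and regularity. By (L2)–(L4) they are $S$-paths, with $[a,p_a(i)]\in G$ and $[p_a(i),p_{a'}(i)]\in D$. By (L7), the numbers $n_a$ are pairwise distinct.

By (L1), $A$ is nonempty. Suppose that $a\in A_i$ has maximal rank in $A$, and let $b=p_a(n_a)$. Then $b\subseteq A_{1-i}$ by (3) and (L5). For $a'\in A_{1-i}$, maximality excludes $a\in p_{a'}(n_{a'})$, so (L6) gives $a'\in b$. Thus $A_{1-i}=b\in N$, contrary to (L1). Hence $A$ is infinite and the $n_a$ are unbounded.

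The predicates on $\omega$ are well defined by (L8). Each instance of $\theta$ follows from (T2), applied to a sufficiently long path. ∎

In the other direction, take a model of $\theta$ and numbers $n_0<n_1<\cdots$. Let each $Z_i$ be empty or the singleton of an infinite set. Define

$$u_{k,n_k}=\{u_{j,0}:j<k,\ j\not\equiv k \ (\mathrm{mod}\ 2)\},\qquad u_{k,i}=\{u_{k,i+1}\}\cup Z_i\quad(i<n_k). \tag{4}$$

These finite sets form a single ascending membership sequence starting at $\emptyset$, so they are distinct. Let $N$ consist of all of them. Let $B=\{u_{k,n_k}:k\in\omega\}$, and let $A_i$ consist of the $u_{k,0}$ with $k\equiv i \pmod 2$. Let $S$, $G$ and $D$ consist, respectively, of all pairs

$$[u_{k,i},u_{k,i+1}],\qquad [u_{k,0},u_{k,i}],\qquad [u_{k,i},u_{j,i}].$$

Interpret the predicates by (T1), with $d(u_{k,i})=i$. The sets $A_0,A_1$ and the members of the $Z_i$ are infinite, so none of them lies in $N$. Conditions (L1)–(L8) now follow directly from (4), and we have a model of $\chi_\theta$.

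**Theorem 3.** *The s.p. for $\mathcal L[\mathrm{nest}]$ is $\Sigma^1_1$-complete, and $\varrho(\mathcal L[\mathrm{nest}])=\omega^2$. Hardness already holds for $\mathcal L$-formulae conjoined with the single nested formula $(\forall u\in N)(\forall v\in u)(v\in N)$.*

*Proof.* The upper bounds are in Theorem 1. Given a computable tree, let $\mathcal C$ say that $X$ is a set of codes of pairwise comparable nodes of the tree. Take $\theta$ from Lemma 5 and consider

$$\chi_\theta\ \wedge\ B\subseteq X\ \wedge\ (\forall u\in N)(\forall v\in u)(v\in N).$$

Any model satisfies (3), since $N$ is transitive and $\emptyset\in B$. Lemma 6 gives a member of $\mathcal C$ whose set $X$ contains every $n_a$. So $X$ is infinite and the tree has an infinite branch. Conversely, let $X$ be the set of codes along an infinite branch. Then (4) gives a model, with $n_k$ enumerating $X$ and all $Z_i$ empty. Hardness follows from (F1).

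For the rank, take the conjunction over $j=1,\dots,k$ of

$$\begin{gathered}
a_{j-1}\in a_j,\qquad b_j\neq\emptyset,\qquad a_j\notin b_j,\qquad b_j\notin a_j,\\
(\forall v\in b_j)(a_{j-1}\in v\wedge v\subseteq a_j),\qquad(\forall u\in a_j)(u=a_{j-1}\vee u\subseteq b_j),\\
(\forall u\in a_j)(\forall v\in b_j)(u\in v\vee v\in u).
\end{gathered}$$

It is satisfiable. Given $a_{j-1}$, put $u_0=a_{j-1}$, $v_i=\{u_0,\dots,u_i\}$ and $u_{i+1}=\{v_0,\dots,v_i\}$. Then take $a_j=\{u_i:i\in\omega\}$ and $b_j=\{v_i:i\in\omega\}$.

In any model, $a_j\cup b_j$ has no member of maximal rank. Indeed, such a member of $b_j$ would equal $a_j$. Such a member of $a_j$ would differ from $a_{j-1}$ and would equal $b_j$. So $\mathrm{rk}(a_j\cup b_j)$ is a limit ordinal above $\mathrm{rk}(a_{j-1})$. It is at most $\mathrm{rk}(a_j)+1$, whence $\mathrm{rk}(a_j)\geq\mathrm{rk}(a_{j-1})+\omega$. Thus $\mathrm{rk}(a_k)\geq\omega\cdot k$. ∎

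**Theorem 4.** *For each of $\mathcal L[\mathrm{dom}]$ and $\mathcal L[\mathrm{Pow}]$, with or without nesting, the s.p. is $\Sigma^1_2$-complete and $\varrho=\delta^1_2$. Both lower bounds already hold for $\mathcal L$-formulae conjoined with one positive domain literal, or with three positive powerset literals.*

*Proof.* The upper bounds are in Theorem 2. Let $\mathcal C$ be effectively closed, with sentence $\theta$. In each language we construct a formula with two properties.

1. It is satisfiable if $\mathcal C$ contains a pair $(X,E)$ with $E$ well founded.
2. Every model yields $(X,E)\in\mathcal C$ and members $q_0,q_1,\dots$ of the value of one variable, such that $E(i,j)$ implies $q_i\in q_j$. In particular, $E$ is well founded.

For property 1 we use the sets defined by recursion on $E$ as

$$q_j=\{q_i:E(i,j)\}\cup(\omega\setminus\{j\}). \tag{5}$$

They are infinite. They are distinct, since the finite members of $q_j$ determine $j$.

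With the domain operator, take

$$\theta^*\ \wedge\ \emptyset\neq A\subseteq N\ \wedge\ \mathrm{range}(S)\subseteq N\ \wedge\ N\subseteq\mathrm{dom}(S)\ \wedge\ (\forall[u,v]\in E)(u\in v).$$

For property 1, put $N=\{q_j:j\in\omega\}$, $A=\{q_0\}$ and $S=\{[q_j,q_{j+1}]:j\in\omega\}$, and use (T1). For property 2, choose an infinite $S$-path from $A$ and use (T2).

With the powerset operator, take the conjunction of $\chi_\theta$ and

$$\begin{gathered}
y_1=\mathrm{Pow}(N),\qquad y_2=\mathrm{Pow}(Q),\qquad y_3=\mathrm{Pow}(N\cup Q),\\
B\subseteq y_1,\qquad N\setminus B\subseteq y_3\setminus(y_1\cup y_2),\\
(\forall q\in Q)(\forall q'\in Q)(\forall[u,v]\in E)(q\in u\wedge q'\in v\to q\in q').
\end{gathered}$$

For property 1, use (4) with $n_k=k$, $Z_i=\{q_i\}$ and $Q=\{q_i:i\in\omega\}$. For property 2, observe that every member of $N\setminus B$ meets both $N$ and $Q$, and that Lemma 6 applies. For each $i$, choose $a$ with $n_a>i$ and then $q_i\in p_a(i)\cap Q$. The last conjunct gives the required memberships.

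Now let $\mathcal A$ be a $\Sigma^1_2$ class of binary relations, with trees as in (F2). Let $\mathcal C$ say that $X$ codes a pair $(R,Y)$ and that $E$ contains

* $(2i,2j)$ whenever $R(i,j)$, and
* $(2i+1,2j+1)$ whenever $i,j$ code nodes of $T(R,Y)$ and the first properly extends the second.

This class is effectively closed. Each of our two formulae is then satisfiable if and only if $\mathcal A$ contains a well-founded relation.

Taking $\mathcal A=\{R:\sigma\}$, for a $\Sigma^1_2$ sentence $\sigma$, proves hardness. If $W$ is a strict $\Delta^1_2$ well-ordering, then $\mathcal A=\{W\}$ is $\Sigma^1_2$. The resulting formulae are satisfiable, and by property 2 all their models have rank at least the order type of $W$. Hence $\varrho\geq\delta^1_2$. ∎

**Corollary 1.** *The conclusions of Theorem 4 for domain literals also hold for literals of any one of the forms $x\subseteq\mathrm{range}(f)$, $x\subseteq f[y]$, $h\subseteq f\circ g$ and $g\subseteq f^+$, where $f^+$ is the transitive closure of $f$.*

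*Proof.* These literals are arithmetical on countable frames and keep their truth values in elementary substructures. So the proof of Theorem 2 applies. For the first three forms, one literal simulates one domain literal, by the proof of [3, Corollary 2].

For the last form, replace $N\subseteq\mathrm{dom}(S)$ by

$$\begin{gathered}
N=N_0\cup N_1,\qquad g=(N_0\times\{c_0\})\cup(N_1\times\{c_1\}),\qquad g\subseteq f^+,\\
f\cap g=\emptyset,\qquad\mathrm{dom}(f)\subseteq N,\qquad S=f\cap(N\times N).
\end{gathered}$$

Every member of $N$ then starts an $f$-path with at least two edges, so $N\subseteq\mathrm{dom}(S)$. The model built from (5) extends to the new variables. Split the $q_j$ into $N_0,N_1$ by parity, take distinct $c_0,c_1\notin N$, and put $f=S\cup(N_0\times\{c_1\})\cup(N_1\times\{c_0\})$. ∎

Lemma 4 depends on the freedom to add subsets that need no witnesses of their own. Domain literals remove this freedom.

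**Theorem 5.** *For $\mathcal L[\mathrm{dom},\mathrm{Pow}]$, with or without nesting, the s.p. is many-one equivalent to that of full second-order logic, and $\varrho=\Lambda$. The lower bounds need only one powerset literal, together with finitely many domain literals.*

*Proof.* Being a well-founded extensional frame for a given formula is a second-order property. This gives one reduction. A satisfiable formula thus has such a frame of cardinality below $\Lambda$, and Lemma 1 gives $\varrho\leq\Lambda$.

Conversely, let $\sigma$ be a second-order sentence, in relational form and with its nonlogical symbols existentially quantified. Let $\eta$ be the first-order sentence, in $\in$ and a constant $x$, which asserts that there is a nonzero ordinal $\gamma$ such that

* $x$ contains all tuples from $\gamma$ of the arities used in $\sigma$, and
* $\sigma$ holds when individuals range over $\gamma$ and relations over subsets of $x$.

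Suppose that $U$ is transitive, $x\in U$ and $\mathrm{Pow}(x)\subseteq U$. If $\eta$ holds in $U$, then some ordinal in $U$ carries a model of $\sigma$. If $\sigma$ is satisfiable, then $\eta$ holds for some such $U$ and $x$, with $U$ a limit level of the von Neumann hierarchy.

Put $\eta$ in relational Skolem normal form $\forall^*\exists^*$. We eliminate the auxiliary predicates of each arity $j>2$. Add binary predicates $p_1,\dots,p_j$, with $\forall^*\exists^*$ axioms saying that $\bigwedge_ip_i(w,u_i)$ defines an injective function $\bar u\mapsto w$ on all $j$-tuples. These axioms can be satisfied on any infinite set. In negation normal form, replace each literal $\pm R(\bar u)$ by $\exists w(\bigwedge_ip_i(w,u_i)\wedge\pm R'(w))$. We obtain a sentence

$$\eta'=\forall u_1\dots\forall u_k\,\exists w_1\dots\exists w_l\ \delta(\bar u,\bar w),\qquad k,l\geq1,$$

whose predicates have arity at most two.

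Take $Y=\mathrm{Pow}(U)\wedge U\subseteq Y\wedge x\in U\wedge F\subseteq Y$, together with the following conditions.

1. $Y\setminus U\subseteq\mathrm{dom}(g)$, and $[s,v]\in g$ implies $v\in s$ and $v\notin x$.
2. The maps $g_0,\dots,g_k$ are pairwise disjoint, $Y\setminus F\subseteq\mathrm{dom}(g_i)$, and $[s,v]\in g_i$ implies $v\in s$.
3. $F\subseteq\mathrm{dom}(h_{ab})$ and $\mathrm{range}(h_{ab})\subseteq U$, for $1\leq a\leq k^k$ and $1\leq b\leq l$.
4. For all $s\in F$ and all $u_i,w_{ab}\in U$: if every $u_i\in s$ and every $[s,w_{ab}]\in h_{ab}$, then $\bigvee_a\delta(\bar u,w_{a1},\dots,w_{al})$.

In a model, $U$ is transitive, and condition 1 gives $\mathrm{Pow}(x)\subseteq U$. By condition 2, $F$ contains every subset of $U$ with at most $k$ elements. Conditions 3 and 4 then give $\eta'$. So $\sigma$ has a model of cardinality at most $\mathrm{rk}(U)$.

If $\sigma$ is satisfiable, take a limit level $U$ as above, expanded to satisfy $\eta'$. Let $F$ consist of its subsets with at most $k$ elements. Each $s\in F$ supports at most $k^k$ tuples $\bar u$, whose witnesses can be listed by the $h_{ab}$. Suitable maps $g$ and $g_i$ plainly exist. This proves the other reduction and $\varrho\geq\Lambda$. ∎

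**Corollary 2.** *Satisfiability of an $\mathcal L[\mathrm{nest},\mathrm{Pow}]$-formula cannot be changed by forcing. By contrast, some $\mathcal L[\mathrm{dom},\mathrm{Pow}]$-formula is satisfiable if and only if the continuum hypothesis holds.*

*Proof.* The $\Sigma^1_2$ criterion of Theorem 2 is proved in ZFC, and $\Sigma^1_2$ sentences are invariant under forcing by Shoenfield's theorem [9]. For the second claim, apply Theorem 5 to a second-order sentence saying that the universe has both cardinality $\aleph_1$ and cardinality $2^{\aleph_0}$. ∎

## 7 Conclusions and open problems

We have determined the rank bound and the degree of undecidability of every extension of $\forall^\pi_{0,2}$ by nesting, domain and powerset. In particular, the extensions by nesting and by transitive closure proposed in [3] are both undecidable, with different degrees. The domain and powerset operators have the same strength when taken separately, although only the latter can force uncountable models.

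We have not settled the case of $\mathcal L$-formulae with only one or two powerset literals. Their s.p. is in $\Sigma^1_2$ by Theorem 2. It is $\Sigma^1_1$-hard by Theorem 3, since $y=\mathrm{Pow}(N)\wedge N\subseteq y$ expresses transitivity. Lemma 2 does not close this gap, because an extensional set need not be faithful. It would also be of interest to place the unionset operator in Table 1.
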